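\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Restricted Boltzmann Machines that Combine Features at the Counting Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Restricted Boltzmann Machine (RBM) represents data compositionally when each visible configuration activates a small set of features in the hidden layer. If $N$ binary visible units are to realize \emph{every} set of at most $L$ features among $M$, counting imposes $M\le L\,2^{N/L}$. We prove that this exponent is attained: for $L=o(N/\log^4N)$, suitable real weights realize all sets with $\log_2M=(1-o(1))N/L$. For fixed $L$ and $N\to\infty$, any smaller exponent is reached with feature weights of order $1/\sqrt N$. With the help of $O(N)$ weakly activated auxiliary units, each set is then an attractor of the zero-temperature dynamics, with a basin of radius proportional to $N$. By contrast, at fixed $L$, random RBMs with independent bounded weights, statistically identical hidden units and a common threshold reach at most a fraction $1/(e\ln2)\simeq0.53$ of this exponent, even for a typical set of strongly activated features.
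\end{abstract}
\maketitle

Distributed representations owe their power to combinatorics: a modest number of features, used a few at a time, can describe a very large number of objects. Restricted Boltzmann Machines (RBM) \cite{smolensky} are among the simplest networks in which this mechanism can be studied. Tubiana and Monasson \cite{tm} identified, by a replica calculation, a compositional phase of RBMs with sparse random weights, in which $L\gg1$ hidden units are strongly activated together. They also found that the ratio $\alpha$ of hidden to visible units can be made arbitrarily large by raising the activation threshold. This leaves open how many features a given visible layer can support, if the weights are chosen in the best way and the features are to be freely combined. We determine here the exponential order of that number.

An RBM couples $N$ visible units $v_i\in\{0,1\}$ to hidden units $h_\mu$. As in \cite{tm} we take Rectified Linear Units (ReLU), for which $h_\mu\ge0$ and the energy reads
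\begin{equation}
E=-\sum_{i,\mu}w_{i\mu}v_ih_\mu-\sum_ig_iv_i+\sum_\mu\Big(\frac{h_\mu^2}2+\theta_\mu h_\mu\Big).
\end{equation}
With $I_\mu=\sum_iw_{i\mu}v_i$ and $\Theta$ the step function, one sweep of the zero-temperature dynamics is
\begin{equation}\label{dyn}
h_\mu\leftarrow(I_\mu-\theta_\mu)_+,\quad
v_i\leftarrow\Theta\Big(g_i+\sum_\mu w_{i\mu}h_\mu\Big).
\end{equation}
We call the hidden units $\mu=1,\dots,M$ \emph{features}. A configuration ${\bf v}$ \emph{realizes} a set $S$ of features if $I_\mu>\theta_\mu$ exactly for $\mu\in S$. Distinct sets need distinct configurations. If all sets of size $L$ are realized, then $(M/L)^L\le\binom ML\le2^N$, that is,
\begin{equation}\label{count}
\log M\le\frac NL+\log L ,
\end{equation}
where $\log$ is in base 2 throughout. We refer to $L\log M/N$ as the efficiency. For $L\log L\ll N$ it measures the information carried by $S$, in bits per visible unit.

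There is a good reason to doubt that efficiency one is possible. The visible layer would have to be an almost perfectly compressed description of $S$, and yet each feature must decide whether it belongs to $S$ from one weighted sum. Writing the $L$ names side by side does not work, as a feature does not know where to look for its own. Reserving one of $L$ disjoint patches for each feature removes this difficulty, but allows only a fraction of about $L!/L^L$ of the sets. Our first result is that the linear readout nevertheless costs nothing at leading order.

\medskip\noindent{\bf Theorem 1.} \emph{For every $\epsilon>0$ there is $C_\epsilon$ such that, whenever $\log M\ge C_\epsilon(\log2L)^4$, some RBM with $M$ hidden units, real weights and}
\begin{equation}
N\le(1+\epsilon)\,L\log M
\end{equation}
\emph{visible units realizes every set of at most $L$ features.}
\medskip

Together with (\ref{count}), this shows that the largest possible $M$ obeys $\log M=(1+o(1))N/L$ for all $L=o(N/\log^4N)$.

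The proof, given in Supplemental Material, Section~\ref{sec:core}, has three ingredients. First, a vector $z\in\{0,\dots,B-1\}^a$ can be compared with a stored vector $z^*$ through
\begin{equation}\label{parab}
|z-z^*|^2=|z|^2-2\,z\cdot z^*+|z^*|^2 ,
\end{equation}
which is affine in the stored quantities $z^*$ and $|z^*|^2$. For large $a$ the second takes negligible space compared to the first, so the test is nearly lossless. It can, however, recognize only one vector.

Second, we name each feature by a long word whose letters are such vectors, so that $S$ becomes a tree with at most $L$ leaves. All but $L-1$ of its internal nodes have a single child, and test (\ref{parab}) applies there. The branching nodes are so few that a wasteful test is affordable.

Third, no visible unit can be reserved for a given node, since the relevant nodes depend on $S$. Each node therefore reads the coefficients of its tests from the whole visible layer, through its own random projection. The pigeonhole principle provides configurations in which all the relevant coefficients are correct up to a common factor. The only danger is that this factor be too small in all of them. We show that this has probability at most $M^{-2L}$, which allows us to treat all sets at once.

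The weights obtained in this way span many orders of magnitude, and Theorem~1 says nothing about stability. In the compositional phase of \cite{tm}, the limit $N\to\infty$ is taken at fixed $L$, the weights are at most $1/\sqrt N$, and $L$ hidden units have activities of order $\sqrt N$, while a number of order $N$ have activities of order one. The counting limit can be approached with the same pattern of activities.

\medskip\noindent{\bf Theorem 2.} \emph{Fix $L$ and $\epsilon>0$. There are $m,\rho,C>0$ such that, for all large $N$, there is an RBM with}
\begin{equation}
M\ge2^{(1-\epsilon)N/L}
\end{equation}
\emph{features, whose weights satisfy $|w_{i\mu}|\le1/\sqrt N$, and at most $CN$ auxiliary ReLU, each with at most $C$ nonzero weights of modulus at most $C$, with the following property. For every set $S$ of at most $L$ features, the dynamics (\ref{dyn}) has a fixed point ${\bf v}^S$ at which $h_\mu\ge m\sqrt N$ for $\mu\in S$, all other features are silent, and all auxiliary activities are at most $C$. Every configuration within Hamming distance $\rho N$ of ${\bf v}^S$ reaches it in at most $1+\log N$ sweeps.}
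\medskip

We use the machine of Theorem~1 as a block of fixed size, and repeat it along the visible layer. This leaves a bounded number of wrongly accepted features, which a small group of extra visible units removes. The auxiliary units then impose an error-correcting code of rate close to one (Section~\ref{sec:attr}). Weakly activated units, a source of crosstalk in random RBMs, are here what holds the attractors in place.

No choice of sparsity, threshold or fields brings the random ensemble of \cite{tm} close to this performance. The obstruction does not depend on the distribution of the weights (Section~\ref{sec:random}).

\medskip\noindent{\bf Proposition 3.} \emph{Fix $L$, $m>0$ and $\kappa>1/(eL)$. Let the weights be independent, with $|w_{i\mu}|\le1/\sqrt N$ and laws that may depend on $i$ and $N$ but not on $\mu$. Let all hidden units have the same deterministic threshold, of any size, and let $M\ge e^{\kappa N}$. For a given set $S$ of size $L$, the probability that some ${\bf v}$ yields $h_\mu\ge m\sqrt N$ on $S$ and $h_\mu\le\frac m2\sqrt N$ outside $S$ vanishes as $N\to\infty$.}
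\medskip

The efficiency of these ensembles is thus at most $1/(e\ln2)\simeq0.53$, even if one asks only for typical sets and gives up stability.

Several earlier results bear on ours. Parallel retrieval of sparse patterns was analyzed in \cite{agliari,sollich} for at most linearly many patterns. Shafiei Kafraj, Krotov and Latham \cite{kafraj} made all binary hidden states stable, with a hidden layer much smaller than the visible one. Exponentially many features can be handled by superposing random code words, as in Willshaw memories \cite{willshaw}, Bloom filters \cite{bloom} and vector symbolic architectures \cite{clarkson}. When each feature is decoded separately, the efficiency for typical sets and large $L$ is $\ln2\simeq0.69$ for superposition by OR, and $0.46$ for superposition by majority \cite{laarhoven}. The constant of Proposition~3 is that of the simplest decoder in Bernoulli group testing \cite{ajs}. Asking for all sets is much more expensive in such schemes. A number of units nearly quadratic in $L$ is needed for OR \cite{dr}, and also for linear superposition with linear reconstruction of the amplitudes \cite{garg}. We escape those bounds because ${\bf v}^S$ is not a superposition of patterns attached to the features.

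The closest result to Theorem~1 that we know of is due to Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{bmrv}. They store every set in $O(L\log M)$ bits, so that membership is decided by a majority vote. The order of magnitude was therefore known, and our contribution is that the constant equals one. This constant was known for dictionaries with general query algorithms \cite{brodnik}. With real visible units of unlimited precision, $2L$ units suffice \cite{gale}. Among our tools, (\ref{parab}) is the lifting map of computational geometry \cite{es}, storage by solving random linear equations comes from \cite{dp,porat}, and the pigeonhole step is that of Siegel's lemma \cite{siegel}. Theorem~2 uses code concatenation \cite{forney} and expander codes \cite{ss}, which Chaudhuri and Fiete \cite{cf} turned into bipartite attractor networks.

Our results have definite limits. The states ${\bf v}^S$ are attractors, but we do not claim that they are ground states, and other attractors are not excluded. The constants $m$ and $\rho$ given by the proof are very small, and we have no efficient algorithm to compute ${\bf v}^S$ from $S$. Theorem~1 does not cover $M$ polynomial in $L$. The main question left open is the capacity when all hidden units outside $S$ must be silent at the attractor, so that the features alone sustain the visible configuration.

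\clearpage
\onecolumngrid
\begin{center}\LARGE Supplemental Material\end{center}

In Sections~\ref{sec:core} and \ref{sec:attr} we take $1/\epsilon$ to be a large integer, and prove the statements with $O(\epsilon)$ in place of $\epsilon$, which is equivalent. The Euclidean norm is denoted by $|\cdot|$.

\section{Realizing all sets of features}\label{sec:core}

We prove the following stronger form of Theorem~1. The theorem follows by setting $I_\mu-\theta_\mu=2-f_\mu({\bf v})$.

\medskip\noindent{\bf Theorem 1$'$.} \emph{If $\log M\ge C_\epsilon(\log2L)^4$, there are $N\le(1+\epsilon)L\log M$ and affine functions $f_1,\dots,f_M$ on $\{0,1\}^N$ such that, for every $S$ with $|S|\le L$, some ${\bf v}$ satisfies}
\begin{equation}\label{gap}
|f_\mu({\bf v})|\le1\quad(\mu\in S),\qquad f_\mu({\bf v})\ge\log M\quad(\mu\notin S).
\end{equation}

\subsection{Parameters}

In this section the constants in $O(\cdot)$ are absolute. Let $k=\log M$ and $J=\lceil\log L\rceil$, and set
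\begin{equation}
\lambda=\frac2{\epsilon^2}+\lceil2\log(Lk)\rceil,\quad P=2^\lambda,\quad B=P^{1/\epsilon},\quad a=\frac{J+1}\epsilon,\quad Q=B^a,\quad D=\Big\lceil\frac k{\log Q}\Big\rceil .
\end{equation}
The number $P\ge2^{2/\epsilon^2}(Lk)^2$ will absorb all polynomial factors. We have $\log Q=(J+1)\lambda/\epsilon^2$. For $C_\epsilon$ large enough, the hypothesis gives
\begin{equation}\label{hyp}
(\log Q)^2\le k,\qquad\text{and hence}\qquad D\log Q\le(1+\epsilon)k .
\end{equation}

Let $Z=\{0,\dots,B-1\}^a$, an alphabet of $Q$ letters. The words of length at most $D$ form a tree, in which the children of $u$ are the words $uz$, $z\in Z$. We write $\ell(u)$ for the length of $u$, and identify the features with $M$ of the $Q^D$ leaves.

\subsection{Local tests}

For $j=0,\dots,J$ we define a map $\phi_j:Z\to\mathbb R^{d_j}$. To each nonempty set $T\subset Z$ with $|T|\le2^j$ we attach a \emph{test vector} $y$, such that $y\cdot\phi_j$ vanishes exactly on $T$.

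For $j=0$, put $\zeta=z/B$ and $\phi_0(z)=(1,\zeta,|\zeta|^2)$, so that $d_0=a+2$. The test vector of $\{z^*\}$ is $y=(|\zeta^*|^2,-2\zeta^*,1)$. Since $z-z^*$ has integer entries, $\|\zeta-\zeta^*\|_1\le B|\zeta-\zeta^*|^2$. Therefore
\begin{equation}\label{test0}
y\cdot\phi_0(z)=|\zeta-\zeta^*|^2,\qquad
\|\phi_0(z)-\phi_0(z^*)\|_1\le3B\,|\zeta-\zeta^*|^2 .
\end{equation}
The second relation is the reason why $y$ will be needed only to precision about $1/B$, although the gap of the test is $1/B^2$.

For $j\ge1$ we use the robust null space property of random sign matrices \cite{fr}. There are absolute constants $\beta<1$ and $\beta'$ such that, for $s\le Q/2$, some matrix $W$ with $d=O(s\log Q)$ rows, $Q$ columns and entries $\pm1/\sqrt d$ satisfies
\begin{equation}
|\xi_T|\le\frac\beta{\sqrt s}\,\|\xi_{Z\setminus T}\|_1+\beta'\,|W\xi|
\qquad\text{for all }\xi\in\mathbb R^Z\text{ and }|T|\le s .
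\end{equation}
Take $s=2^j$. By the Cauchy--Schwarz inequality, $\sum_{z\in T}\xi_z\le\beta\|\xi_{Z\setminus T}\|_1+\beta'\sqrt s\,|W\xi|$. The right-hand side is the support function of the compact convex set
\[
\big\{\,r+W^{\top}\eta\ :\ r_T=0,\ \|r\|_\infty\le\beta,\ |\eta|\le\beta'\sqrt s\,\big\},
\]
which therefore contains the indicator vector of $T$. With the corresponding $\eta$, and $W_z$ the column of index $z$, put $\phi_j(z)=(1,W_z)$ and $y=(1,-\eta)/(1-\beta)$. Then
\begin{equation}\label{testj}
y\cdot\phi_j(z)=0\quad(z\in T),\qquad y\cdot\phi_j(z)\ge1\quad(z\notin T),\qquad d_j=O(2^j\log Q).
\end{equation}
For every $j\ge0$ we have $\|\phi_j(z)\|_1\le P$ and $|y|\le P$.

\subsection{Choice of the weights}

Let $R=2^{1/\epsilon}$ and $n=\lceil\epsilon(1+(c+1)\epsilon)Lk\rceil$, where $c$ is the absolute constant in (\ref{classes}) below. For small $\epsilon$, $n\le Lk$. The visible layer holds, in binary, a vector $x$ in the box ${\cal B}=\{-R+1,\dots,R-1\}^n$, so that $x$ is an affine function of ${\bf v}$. With one more unit, used only for the empty set, this takes
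\begin{equation}
N=(1+1/\epsilon)\,n+1=(1+O(\epsilon))\,Lk
\end{equation}
visible units.

For each internal node $u$ of the tree and each $j\le J$, draw a $d_j\times n$ matrix $G_{u,j}$. Draw also a vector $\gamma\in\mathbb R^n$, and put $t(x)=\gamma\cdot x$. All entries are independent standard Gaussian variables. There are $2^{O(k)}$ of them, so with probability at least $3/4$ they are all $O(\sqrt k)$ in modulus. In that case
\begin{equation}\label{bounded}
|t(x)|\le P,\qquad\|G_{u,j}\,x\|_\infty\le P\qquad\text{for all }u,\ j\text{ and }x\in{\cal B}.
\end{equation}

The tests are given rapidly decreasing amplitudes. Let
\begin{equation}
b_j=B^{-2}P^{-6j}\ \ (0\le j\le J+1),\qquad s_0=1,\qquad s_j=b_j\ \ (1\le j\le J),\qquad\sigma=b_{J+1}.
\end{equation}
We attach a linear form to each node, starting from zero at the root:
\begin{equation}\label{score}
F_{uz}(x)=F_u(x)+\sigma^{\ell(u)}\sum_{j=0}^Js_j\;(G_{u,j}\,x)\cdot\phi_j(z).
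\end{equation}
For a feature $\mu$ we set $f_\mu=F_\mu(x)/\sigma^D+P\,v_N$, where $v_N$ is the extra unit. The empty set is realized by $x=0$, $v_N=1$. From now on $S$ is nonempty and $v_N=0$.

\subsection{Constraints attached to a set}

Call a node \emph{occupied} if it is a prefix of an element of $S$, or such an element itself. For an occupied internal node $u$, let $T_u$ be the set of letters $z$ such that $uz$ is occupied. Let $j(u)=\lceil\log|T_u|\rceil$, and let $y_u$ be the test vector of $T_u$ for $\phi_{j(u)}$. We define $X_S$ as the set of $x\in{\cal B}$ satisfying the following constraints.
\begin{itemize}
\item[(a)] At each occupied internal node with $j(u)=0$: $\ \|G_{u,0}\,x-t(x)\,y_u\|_\infty\le B^{-1}P^{-5}$.
\item[(b)] At each occupied internal node with $j(u)\ge1$: $\ \|G_{u,j(u)}\,x-t(x)\,y_u\|_\infty\le\sigma$, and $\|G_{u,i}\,x\|_\infty\le\sigma$ for all $i<j(u)$.
\item[(c)] At each occupied node other than the root: $\ |F_u(x)|\le\sigma^{\ell(u)}$.
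\end{itemize}
Each scalar constraint bounds the modulus of a linear form in $x$. In particular $X_S=-X_S$.

\medskip\noindent{\bf Lemma 1.} \emph{Assume (\ref{bounded}). If $x\in X_S$ and $t(x)\ge P^{-3}$, then (\ref{gap}) holds.}

\medskip\noindent\emph{Proof.} For $\mu\in S$ this is constraint (c). Let $\nu\notin S$, let $u$ be its longest occupied prefix, and let $z\notin T_u$ be the next letter of $\nu$. Choose $z^*\in T_u$, and write $\ell=\ell(u)$, $j=j(u)$. By (\ref{score}),
\begin{equation}
\frac{F_\nu}{\sigma^\ell}=\sum_{i=0}^Js_i\,(G_{u,i}\,x)\cdot\big(\phi_i(z)-\phi_i(z^*)\big)+\frac{F_{uz^*}}{\sigma^\ell}+\frac{F_\nu-F_{uz}}{\sigma^\ell}.
\end{equation}
Consider the term $i=j$. If $j=0$, it is at least $(t-3P^{-5})|\zeta-\zeta^*|^2$ by (a) and (\ref{test0}), and $|\zeta-\zeta^*|^2\ge b_0$. If $j\ge1$, it is at least $b_j(t-2\sigma P)$ by (b) and (\ref{testj}). In both cases it is at least $b_jP^{-3}/2$.

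The other contributions are bounded in modulus as follows:
\begin{itemize}
\item the terms $i<j$ by $4\sigma P$ in total, by (b);
\item the terms $i>j$ by $4b_{j+1}P^2$ in total, by (\ref{bounded});
\item the term containing $F_{uz^*}$ by $\sigma$, by (c);
\item the last term by $4\sigma P^2$, by (\ref{bounded}) and (\ref{score}).
\end{itemize}
Since $\sigma\le b_{j+1}=b_jP^{-6}$, they add up to at most $13\,b_jP^{-4}\le b_jP^{-3}/4$. Hence
\[
F_\nu\ge\tfrac14\,\sigma^\ell b_jP^{-3}\ge\tfrac14\,\sigma^{\ell+1}P^3\ge P\sigma^D ,
\]
and $f_\nu\ge P\ge\log M$. \hfill$\square$

\subsection{Number of solutions}

\noindent{\bf Lemma 2.} \emph{Assume (\ref{bounded}). Then $X_S$ contains at least $\epsilon^2Lk$ linearly independent vectors.}

\medskip\noindent\emph{Proof.} For each linear form in (a)--(c), cut the real line into intervals whose length is the tolerance of that form. Put two points of $\{0,\dots,R-1\}^n$ in the same class if each form sends them to the same interval. The difference of two points of one class lies in $X_S$. We now count the classes.

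There are at most $LD(a+2)$ forms of type (a). Each has modulus at most $2P^2$, and so meets at most $P^8B$ intervals.

Each form of type (b) meets at most $P^3/\sigma$ intervals. The occupied nodes form a tree with $|S|$ leaves, so $\sum_u(|T_u|-1)<L$, and the sum of $|T_u|$ over the nodes with $|T_u|\ge2$ is at most $2L$. Such a node carries $\sum_{i\le j(u)}d_i=O(|T_u|\log Q)$ forms. There are thus $O(L\log Q)$ forms of type (b).

There are at most $LD$ forms of type (c), which we examine from the root downwards. By (\ref{score}), once the interval of $F_u$ is known, $F_{uz}$ is confined to a segment of length $(1+4P^2)\sigma^{\ell(u)}$. This leaves at most $P^3/\sigma$ intervals for $F_{uz}$.

Our choice of parameters gives
\[
(a+2)\log(P^8B)\le(1+2\epsilon)(1+8\epsilon)\log Q,\qquad\log(P^3/\sigma)\le3\epsilon\log Q .
\]
By (\ref{hyp}), the logarithm of the number of classes is therefore at most
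\begin{equation}\label{classes}
(1+O(\epsilon))\,LD\log Q+O\big(\epsilon L(\log Q)^2\big)\le(1+c\,\epsilon)\,Lk
\end{equation}
for an absolute constant $c$. As $\log R^n\ge(1+(c+1)\epsilon)Lk$, some class has at least $2^{\epsilon Lk}$ points. An affine subspace of dimension $d$ contains at most $R^d$ points of $\{0,\dots,R-1\}^n$, because $d$ suitable coordinates determine the others. The differences within that class thus span a space of dimension at least $\epsilon Lk/\log R=\epsilon^2Lk$. \hfill$\square$

\subsection{Size of the common factor $t$}

Let $d=\lceil\epsilon^2Lk\rceil$. Call $S$ \emph{bad} if $X_S$ contains $d$ linearly independent vectors and $|t(x)|<P^{-3}$ on all of $X_S$. We do not condition on (\ref{bounded}) in the next lemma.

\medskip\noindent{\bf Lemma 3.} \emph{A given set $S$ is bad with probability at most $M^{-2L}$.}

\medskip\noindent\emph{Proof.} For $i\le n$, gather $\gamma_i$ and the $i$th columns of all the matrices $G_{u,j}$ into one standard Gaussian vector $\omega_i$. Let $Y$ be the deterministic vector of the same space that has entry $1$ in the position of $\gamma_i$, has $y_u$ in position $(u,j(u))$ for each occupied internal node $u$, and is zero elsewhere. Then $|Y|^2\le1+LDP^2\le P^4$.

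Every form in (a)--(c) can be written $\sum_ix_i\,(q\cdot\omega_i)$ for a deterministic vector $q$ orthogonal to $Y$. For (a) and (b) this is immediate. For (c) it holds because $y_u\cdot\phi_{j(u)}(z)=0$ for $z\in T_u$. Hence $X_S$ depends only on the projections of the $\omega_i$ orthogonal to $Y$.

Condition on these projections. Then $X_S$ is fixed, while $\gamma$ is Gaussian with covariance $|Y|^{-2}$ times the identity. Suppose that $x^1,\dots,x^d\in X_S$ are linearly independent. Their Gram determinant is a positive integer, so the Gaussian vector $(t(x^1),\dots,t(x^d))$ has a density bounded by $(|Y|/\sqrt{2\pi})^d$. The probability that all its entries are below $P^{-3}$ in modulus is at most
\[
\Big(\frac{2P^{-3}P^2}{\sqrt{2\pi}}\Big)^d\le P^{-d}\le2^{-2Lk},
\]
where we used $\log P\ge2/\epsilon^2$. \hfill$\square$
\medskip

There are at most $M^L$ nonempty sets of size at most $L$. With positive probability, (\ref{bounded}) holds and none of them is bad. Fix such a draw. By Lemma~2 and the symmetry of $X_S$, each $X_S$ then contains a vector with $t(x)\ge P^{-3}$. Lemma~1 completes the proof of Theorem~1$'$.

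\section{Bounded weights and attractors}\label{sec:attr}

We now prove Theorem~2. Here $L$ and $\epsilon$ are fixed and $N\to\infty$. We choose constants $K$, $\delta>0$ and an integer $A$, in this order, such that
\begin{equation}\label{consts}
K=L+\frac{2L}\epsilon,\qquad3e\,\delta K\,2^{2K/\epsilon}\le\frac12,\qquad
\epsilon\log A\ge\max\Big(\log2L,\ 3+\frac3\delta\Big),
\end{equation}
and such that Theorem~1$'$ applies with $A$ features. It provides affine functions $f_1,\dots,f_A$ on a block of at most $(1+\epsilon)L\log A$ units. Set
\begin{equation}
n_1=\Big\lfloor\frac{(1-4\epsilon)N}{L\log A}\Big\rfloor,\qquad n_2=\lfloor\epsilon N\rfloor,\qquad M=\big\lfloor A^{(1-3\epsilon)n_1}\big\rfloor .
\end{equation}
For large $N$ we have $(1-8\epsilon)N/L\le\log M\le2n_2/\epsilon$. The features will be connected to $n_1$ blocks and to $n_2$ further units. We call all of these \emph{data units}; there are at most $(1-\epsilon)N$ of them.

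\subsection{Repeating the block}

Give each feature $\mu$ an independent uniform word $(c_1(\mu),\dots,c_{n_1}(\mu))\in\{1,\dots,A\}^{n_1}$. With ${\bf v}_b$ the content of block $b$, define
\begin{equation}
\Phi_\mu=\frac1{n_1}\sum_{b=1}^{n_1}f_{c_b(\mu)}({\bf v}_b).
\end{equation}
Given $S$, we put in block $b$ a configuration satisfying (\ref{gap}) for the set of symbols $c_b(S)$. Call $\nu\notin S$ a \emph{suspect} if $c_b(\nu)\in c_b(S)$ for at least $(1-\epsilon)n_1$ blocks. Then
\begin{equation}\label{Phi}
|\Phi_\mu|\le1\ \text{ on }S,\qquad\Phi_\nu\ge-1\ \text{ for suspects},\qquad\Phi_\nu\ge\epsilon\log A-1\ \text{ for all other features}.
\end{equation}
Given the words of $S$, the features outside $S$ are suspects independently, each with probability at most $2^{n_1}(L/A)^{(1-\epsilon)n_1}\le A^{-(1-2\epsilon)n_1}$. The probability that some $S$ has $2L/\epsilon$ suspects or more is therefore at most
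\[
M^L\big(MA^{-(1-2\epsilon)n_1}\big)^{2L/\epsilon}\le A^{-Ln_1}.
\]
We fix words for which this does not happen. Each $S$ and its suspects then comprise at most $K$ features.

\subsection{Removing the suspects}

We claim that there are vectors $\psi_\mu\in[-1,1]^{n_2}$ such that
\begin{equation}\label{indep}
\Big\|\sum_\mu q_\mu\psi_\mu\Big\|_1\ge2\delta n_2\,\|q\|_1\qquad\text{for every $q$ with at most $K$ nonzero entries}.
\end{equation}
Draw their entries independently and uniformly. For a fixed such $q$ with $\|q\|_1=1$, the coordinates of the sum are independent, with densities at most $K/2$. The $\ell_1$ ball of radius $3\delta n_2$ has volume $(6\delta n_2)^{n_2}/n_2!$, so the sum falls in it with probability at most $(3e\delta K)^{n_2}$. There are at most $M^K\le2^{2Kn_2/\epsilon}$ supports of size $K$. On each, the unit $\ell_1$ sphere has a $\delta$-net whose size does not depend on $N$. By (\ref{consts}), with high probability the norm exceeds $3\delta n_2$ at all points of all nets. Moving $q$ by $\delta$ changes the norm by at most $\delta n_2$, which proves (\ref{indep}).

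Let $U$ be a set of at most $K$ features. Comparing support functions, (\ref{indep}) says that the image of $[-1,1]^{n_2}$ under $\xi\mapsto(\psi_\mu\cdot\xi/n_2)_{\mu\in U}$ contains the cube $[-2\delta,2\delta]^U$. The preimage of a point of this cube is a polytope, and a vertex of it has at most $K$ coordinates different from $\pm1$. Rounding those changes each output by at most $K/n_2\le\delta$.

Let ${\bf v}'$ be the content of the $n_2$ further units, and $\Psi_\mu=\psi_\mu\cdot(2{\bf v}'-1)/n_2\in[-1,1]$. We have just shown that ${\bf v}'$ can be chosen so that $\Psi_\mu\ge\delta$ on $S$ and $\Psi_\mu\le-\delta$ on the suspects. By (\ref{consts}) and (\ref{Phi}), the total score $\Sigma_\mu=3\Psi_\mu/\delta-\Phi_\mu$ then satisfies
\begin{equation}\label{total}
2\le\Sigma_\mu\le\frac3\delta+1\quad(\mu\in S),\qquad\Sigma_\mu\le-2\quad(\mu\notin S).
\end{equation}
The functions $f_1,\dots,f_A$ do not depend on $N$. Hence there is a constant $m>0$ such that the coefficient of each $v_i$ in each $\Sigma_\mu$ is at most $1/(mN)$ in modulus. We define the features by
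\begin{equation}
I_\mu-\theta_\mu=m\sqrt N\;\Sigma_\mu ,
\end{equation}
so that $|w_{i\mu}|\le1/\sqrt N$. Flipping up to $mN$ visible units changes each score by at most one. Within this distance, the features of $S$ keep $h_\mu\ge m\sqrt N$ and all others remain silent. The field exerted by the features on any visible unit is then at most $H=Lm(3/\delta+2)$ in modulus.

\subsection{Auxiliary units and basins of attraction}

Choose a power of two $\Delta$ with $24(1+\log\Delta)/\Delta\le\epsilon$. We may assume that $\Delta$ divides $N$, by giving the leftover units a negative field and no weights. All other fields $g_i$ are zero.

We use the standard expansion property of random biregular graphs \cite{ss,ru}. There is $\rho_0>0$ such that, for all large $N$ divisible by $\Delta$, one can form $24N/\Delta$ subsets of $\Delta$ visible units, called \emph{checks}, with two properties. Each unit belongs to 24 checks, and any $r\le\rho_0N$ units meet at least $22r$ checks.

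On each check place the extended Hamming code, which is linear, of minimum distance 4 and codimension $1+\log\Delta$. The configurations whose restriction to every check is a code word form a linear code of dimension at least $(1-\epsilon)N$. That many coordinates can therefore be prescribed freely, and we place the data units among them. For each $S$, let ${\bf v}^S$ be a word of this code that extends the data constructed above.

For each check and each word $\omega$ of its Hamming code, add one ReLU with
\begin{equation}
I-\theta=\Lambda\,\big(2-\text{dist}({\bf v}|_{\rm check},\omega)\big),
\end{equation}
where dist is the Hamming distance and $\Lambda>0$ is a constant with $9\Lambda^2>H$. Its weights are $\Lambda(2\omega_i-1)$ on the check and zero elsewhere. There are $O(N)$ such units. At most one per check is active, with activity $\Lambda$ or $2\Lambda$. It pushes each unit of the check towards $\omega$, with a field $\Lambda^2$ or $2\Lambda^2$.

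Let $\rho=\min(m,\rho_0)$, and let ${\bf v}$ differ from ${\bf v}^S$ on $r\le\rho N$ units. Call a check \emph{spoiled} if it contains at least two of these errors. The errors have $24r$ incidences with at least $22r$ checks, so at most $2r$ checks are spoiled. Every other check pushes all its units towards ${\bf v}^S$. A unit lying in at most five spoiled checks thus feels a field of at least $19\Lambda^2-10\Lambda^2-H>0$ towards its value in ${\bf v}^S$.

After one sweep, each wrong unit therefore lies in at least six spoiled checks. Any $r'\le\rho_0N$ of these units meet at most $2r+18r'$ checks. Expansion gives $22r'\le2r+18r'$, that is, $r'\le r/2$. There cannot be $\lfloor r/2\rfloor+1$ wrong units, so the number of errors is at least halved. The case $r=0$ shows that ${\bf v}^S$ is a fixed point, and iteration shows that it is reached within $1+\log N$ sweeps. This proves Theorem~2.

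\section{Upper bound for random RBMs}\label{sec:random}

We prove Proposition~3. Write $\xi_{i\mu}=\sqrt N\,w_{i\mu}\in[-1,1]$, $\chi_i(s)=\ln\mathbb E\,e^{s\xi_{i\mu}}$ and $\tau=m+\theta/\sqrt N$. For a fixed configuration ${\bf v}$, let
\begin{equation}
X_\mu=\sum_i\xi_{i\mu}v_i-\tau N,\qquad
\Gamma(s)=\frac1N\ln\mathbb E\,e^{sX_\mu}=\frac1N\sum_iv_i\chi_i(s)-s\tau .
\end{equation}
The event to be excluded is that some ${\bf v}$ has $X_\mu\ge0$ on $S$ and $X_\mu\le-mN/2$ outside $S$.

\subsection{Units outside $S$}

Let $\pi({\bf v})=\mathbb P(X_\mu>-mN/2)$, which does not depend on $\mu$. If $\pi({\bf v})>N/(M-L)$, the condition outside $S$ holds with probability at most $e^{-N}$. By a union bound over the $2^N$ configurations, we may restrict ourselves to those with $\pi({\bf v})\le N/(M-L)\le e^{-\kappa N+o(N)}$.

For each of them we claim that
\begin{equation}\label{chern}
\Gamma(s)\le-\kappa+o(1)\qquad\text{for some }s\in[0,s_*],\qquad s_*=4\kappa/m,
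\end{equation}
uniformly in ${\bf v}$. If $\Gamma'(s_*)\le-m/4$, convexity and $\Gamma(0)=0$ give $\Gamma(s_*)\le-\kappa$. Otherwise let $s\ge0$ be the smallest point with $\Gamma'(s)\ge-m/4$, so that $s\,\Gamma'(s)\le0$. Under the law tilted by $e^{sX_\mu}$, the variable $X_\mu$ has mean $N\Gamma'(s)$ and variance at most $N$. It lies within $2\sqrt N$ of its mean with probability at least $3/4$. Undoing the tilt gives, for large $N$,
\[
\pi({\bf v})\ge\tfrac34\exp\big(N\Gamma(s)-2s_*\sqrt N\big),
\]
which proves (\ref{chern}).

\subsection{Units in $S$}

Define $U_i(s)=\exp\sum_{\mu\in S}\big(s\,\xi_{i\mu}-\chi_i(s)\big)$. These variables do not depend on ${\bf v}$. They are independent, have mean one, and are uniformly bounded and Lipschitz on $[0,s_*]$. Hence $\frac1N\sum_iU_i(s)\to1$ in probability, uniformly on this interval.

Suppose that $X_\mu\ge0$ on $S$, and take $s$ as in (\ref{chern}). Since $v\ln U\le U/e$ for $v\in\{0,1\}$ and $U>0$,
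\begin{equation}
L\kappa-o(1)\le-L\,\Gamma(s)\le\frac1N\sum_iv_i\ln U_i(s)\le\frac1{eN}\sum_iU_i(s)=\frac1e+o(1)
\end{equation}
with high probability. This contradicts $\kappa>1/(eL)$, and proves Proposition~3.

\end{document}
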